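# Exact limits of iterative control for non-linear systems with convex potentials.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forte and Vural proposed to displace the equilibrium of a non-linear system using only linearizations at the states it visits. We determine how well any strategy with such local information can perform, for noiseless overdamped dynamics in a strongly convex potential with Lipschitz force and additive control on every coordinate. If the stiffness lies in a known interval $[m,\kappa m]$, one explicit protocol has the best worst-case guarantee in every dimension, simultaneously for all smooth increasing costs that are convex in the squared speed. It dissipates at most $\frac{\kappa+1}{2(\kappa-1)}\ln\kappa$ times the minimum, whereas a uniform ramp can lose a factor $\kappa/4$. If no stiffness bounds are known, a second protocol extracts at least a fraction $0.8491\ldots$ of the maximal work in any prescribed time. No local strategy, even a randomized one, guarantees more in either problem. For the Lagrangian $\dot q\cdot\dot\lambda$ with known stiffness bounds, the uniform ramp is already minimax among deterministic local strategies in two or more dimensions.

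## I. Introduction.

Minimum-work protocols are well understood when the controller knows the model. Harmonic traps were solved by Schmiedl and Seifert [2], and more general systems can be treated by optimal transport [3], linear response [4], numerical optimal control [5] or short-time expansions [6]. For an unknown potential, Ref. [2] suggests improving the protocol over repeated trials.

Forte and Vural [1] proposed a method that needs no global solution. It linearizes the system at its current equilibrium, makes a small optimal step, and repeats. For a class of Lagrangians, a short step takes the "universal" form

$$\lambda(t)=\varepsilon\,\frac{1+Mt}{2+M\tau},\tag{1}$$

where $M$ is the local stiffness, $\varepsilon$ the change in the control and $\tau$ the duration. We ask how close any method of this kind can come to the global optimum, and whether the best one can be independent of the cost.

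We work in the deterministic limit of Ref. [1], with a conservative force:

$$\dot q=-\nabla V(q)+\lambda(t),\qquad q(0)=0\in\mathbb R^N .\tag{2}$$

For $m>0$ and $\kappa>1$, let $\mathcal V(m,\kappa)$ be the class of potentials with Lipschitz gradient such that $V(0)=0$, $\nabla V(0)=0$, and

$$mI\preceq M(q):=\nabla^2V(q)\preceq\kappa mI\quad\text{almost everywhere.}$$

From now on $\tau$ and $\varepsilon\neq0$ refer to the whole process. The control goes from $0$ to $\varepsilon$, and jumps are allowed. We write

$$f(q)=\varepsilon\cdot q-V(q),\qquad \phi=\nabla f .$$

The new equilibrium $q_*$ is the zero of $\phi$, and $R=|q_*|$ lies between $|\varepsilon|/(\kappa m)$ and $|\varepsilon|/m$.

Every absolutely continuous path is produced by the control $\lambda=\dot q+\nabla V(q)$. A strategy can therefore be viewed as a measurable rule assigning a path $q^V$ to each potential. We call it **local** if

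$$\tilde V=V\text{ on an open set containing }q^V([0,t])\quad\Longrightarrow\quad q^{\tilde V}=q^V\text{ on }[0,t].\tag{3}$$

Such a strategy may use all derivatives at all visited states, and it may explore and backtrack. A randomized local strategy is a random choice of such a rule, judged by its expected cost. The **minimax ratio** is the infimum, over local strategies, of the worst-case ratio of their cost to the optimum for known $V$. Randomized strategies are included unless we say otherwise.

The iteration of Ref. [1] takes the system to be at equilibrium after each step. Under that idealization it is local, and for many small equal steps it traces the **uniform ramp**

$$\nabla V(q(t))=\varepsilon t/\tau .\tag{4}$$

The comparison with an informed optimum comes from online navigation [7]. The closest logarithmic ratio that we know arises in one-way trading [8], where a fixed budget must also be spent before an unknown end. Agnostic control [9] treats linear dynamics with an unknown parameter, and convex function chasing [10] reveals each function in full. Gupta, Balakrishnan and Ramdas [11] give the bound $O(\sqrt\kappa)R$ on the length of gradient flow, improved to $O(\sqrt{\log\kappa})R$ for quadratics. Those results concern particular algorithms without a deadline. To our knowledge, none of the minimax values below has been determined before.

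Two of our tools are classical. The protocols follow the Tikhonov–Browder regularization curve [12], which is related to anchoring methods in optimization [13]. The lower bounds average over random instances, as in Yao's principle [14]. Our contributions are the schedules and the instances for which the two bounds meet exactly.

Sec. II constructs the cost-independent protocol, and Sec. III evaluates it for power laws and for the physical work. Sec. IV removes the stiffness bounds. Sec. V compares the results with Ref. [1] and describes their limits, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Local solution to the non-linear control problem.

We first require $q(\tau)=q_*$ and consider the costs

$$\mathcal C=\int_0^\tau\Phi(|\dot q|)\,dt .$$

Here $\Phi$ is continuous on $[0,\infty)$ with $\Phi(0)=0$, and is $C^2$ on $(0,\infty)$ with $\Phi',\Phi''>0$. The dissipated heat corresponds to $\Phi(v)=v^2$. If $V$ is known, Jensen's inequality shows that uniform straight motion is optimal, at cost $\tau\Phi(R/\tau)$. A local strategy does not know where this motion should end.

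Set

$$\mu=\frac{m(\kappa+1)}2,\qquad\delta=\frac{m(\kappa-1)}2,\qquad\Theta=\frac12\ln\kappa,\qquad\omega=\frac\Theta\tau ,$$

so that $\tanh\Theta=\delta/\mu$. Our protocol is defined by

$$\phi(q(t))=k(t)\,q(t),\qquad k(t)=\delta\coth(\omega t)-\mu .\tag{5}$$

The state moves as if it were in equilibrium under the full force $\varepsilon$ while tied to the origin by a spring. The spring constant $k$ falls from infinity to zero. For $C^2$ potentials, differentiating Eq. (5) gives the control in terms of the local stability matrix:

$$\dot q=-\dot k\,[M(q)+kI]^{-1}q,\qquad \lambda=\varepsilon-kq+\dot q .$$

Its performance is described by the averaged Lagrangian

$$\bar\Phi(v)=\frac1{2\Theta}\int_{-\Theta}^{\Theta}\Phi\Big(\frac{\Theta e^u}{\sinh\Theta}\,v\Big)\,du .\tag{6}$$

This is the mean of $\Phi$ over a log-uniform distribution of speeds with mean $v$, whose extremes have ratio $\kappa$.

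**Theorem 1.** *Fix $N,m,\kappa,\tau,\varepsilon$, and let $\Phi$ be as above.*

*(a) Suppose that $N=1$ or that $s\mapsto\Phi(\sqrt s)$ is convex. The protocol (5) is local and ends at $q_*$, and for every $V\in\mathcal V(m,\kappa)$ it satisfies*

$$\mathcal C\le\tau\,\bar\Phi(R/\tau).$$

*(b) For every local strategy, possibly randomized, that always ends at $q_*$, and every $\zeta>0$, there is a $V\in\mathcal V(m,\kappa)$ on which its expected cost is at least $\tau\bar\Phi(R/\tau)-\zeta$.*

*Proof of (a).* The map $g(q)=[\phi(q)+\mu q]/\delta$ has Jacobian $(\mu I-M)/\delta$, so it is 1-Lipschitz. With $\theta=\omega t$, Eq. (5) reads

$$q=\tanh\theta\;g(q).$$

By the contraction principle this has a unique solution, Lipschitz in $\theta\in[0,\Theta]$, which runs from $0$ to $q_*$. Uniqueness also gives property (3).

Write

$$q=z\sinh\theta,\qquad g(q)=z\cosh\theta .$$

The vector $z$ never vanishes, because $g(0)\ne0$. With primes denoting $d/d\theta$, we have almost everywhere

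$$0\le|q'|^2-|(g\circ q)'|^2=|z|^2-|z'|^2 .$$

Put $\ell=\ln|z|$ and $\sigma=\ell'$, so that $|\sigma|\le1$. Since $q'=z\cosh\theta+z'\sinh\theta$,

$$|q'|^2\le|z|^2(\cosh2\theta+\sigma\sinh2\theta)=\frac{1+\sigma}2e^{2(\ell+\theta)}+\frac{1-\sigma}2e^{2(\ell-\theta)} .$$

For $N=1$ we have, more precisely, $|q'|=\frac{1+\sigma}2e^{\ell+\theta}+\frac{1-\sigma}2e^{\ell-\theta}$. Under either hypothesis, convexity gives

$$\Phi(\omega|q'|)\le\frac{1+\sigma}2\Phi(\omega e^{\ell+\theta})+\frac{1-\sigma}2\Phi(\omega e^{\ell-\theta})
=\frac12\frac{d}{d\theta}\int_{\ell-\theta}^{\ell+\theta}\Phi(\omega e^u)\,du .\tag{7}$$

Integrating with $dt=d\theta/\omega$ and using $e^{\ell(\Theta)}=R/\sinh\Theta$ proves the bound. ∎

In one dimension, Eq. (7) is an equality whenever the stiffness takes only its two extreme values. This does not yet exclude a better strategy. Part (b) requires a random sequence of soft and stiff layers against which adapting the speed brings no gain. We construct it in Appendix A.

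## III. Special cases.

### A. A universal controller for power laws.

For $\Phi(v)=v^p$, Eq. (6) gives $\bar\Phi=c_p\Phi$, where

$$c_p(\kappa)=\frac{\sinh p\Theta}{p\Theta}\Big(\frac{\Theta}{\sinh\Theta}\Big)^p .\tag{8}$$

Since $R$ is bounded away from zero, Theorem 1 shows that $c_p$ is the exact minimax ratio on $\mathcal V(m,\kappa)$. This holds for all $p\ge2$ in every dimension, and for all $p>1$ when $N=1$. The same protocol attains all these ratios. For the dissipated heat,

$$c_2(\kappa)=\Theta\coth\Theta=\frac{\kappa+1}{2(\kappa-1)}\ln\kappa .\tag{9}$$

### B. Work with a free final state.

In Refs. [1,2] only the final control is prescribed. The work done on the system, jumps included, is then

$$W=-\int q\cdot d\lambda=\int_0^\tau|\dot q|^2dt-f(q(\tau)),\tag{10}$$

by integration by parts and Eq. (2). For known $V$ its minimum is

$$W^*=\min_y\big[\,|y|^2/\tau-f(y)\big].\tag{11}$$

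The excess over the reversible work is $W_{\rm ex}=W+f(q_*)$.

**Corollary.** *Let $\rho$ be the minimax ratio for $W_{\rm ex}$ on $\mathcal V(m,\kappa)$, with free final state. In every dimension,*

$$c_2(\kappa)-\frac{8c_2(\kappa)^2}{m\tau}\le\rho\le c_2(\kappa_\tau),\qquad\kappa_\tau=\frac{2+\kappa m\tau}{2+m\tau}.$$

*In particular, $\rho\to c_2(\kappa)$ as $\tau\to\infty$.*

*Proof.* Follow the path that Eq. (5) assigns to $V+|q|^2/\tau$, which belongs to $\mathcal V(m+2/\tau,\kappa_\tau)$. This path ends at the minimizer $y$ of Eq. (11). Hence

$$W_{\rm ex}\le c_2(\kappa_\tau)\,|y|^2/\tau+f(q_*)-f(y)\le c_2(\kappa_\tau)\,W^*_{\rm ex}.$$

The lower bound is proved at the end of Appendix A. ∎

For $V=m|q|^2/2$ and $\kappa\to1$, this path tends to $q=\varepsilon t/(2+m\tau)$. The corresponding control is exactly Eq. (1), with $M=m$.

## IV. General case: work extraction without stiffness bounds.

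Ref. [1] suggests work extraction as an application of universal protocols. We therefore compare the extracted work $E=-W$ with its maximum $E^*=-W^*>0$. The final state is free, and the controller now knows neither $m$ nor $\kappa$.

Let $\eta$ be the unique root in $(\frac12,1)$ of

$$2(1-\eta)=e^{1/2-2\eta},\qquad\eta=0.8491\ldots,\tag{12}$$

and put $\beta=1-\eta$ and $t_1=\tau\,(1-\frac1{4\eta})$. The protocol has two stages:

$$\begin{aligned}
q&=s(t)\,\phi(q),\quad s(t)=\frac{\beta\tau}{2\eta}\big(e^{2\eta t/\tau}-1\big),&&0\le t\le t_1,\\
\dot q&=\tfrac12\phi(q),&&t_1\le t\le\tau .
\end{aligned}\tag{13}$$

**Theorem 2.** *Fix $N,\tau,\varepsilon$, and let $V$ range over the union of the classes $\mathcal V(m,\kappa)$. The local protocol (13) always extracts $E\ge\eta E^*$. No local strategy, even a randomized one, guarantees a larger fraction.*

*Proof of the guarantee.* Rescale so that $\tau=1$. In the first stage $q$ is the unique maximizer of $sf(q)-|q|^2/2$, and it is Lipschitz in $s$. The second stage also has a unique solution, so the protocol is local. Concavity of $f$ gives $\dot q\cdot\frac d{dt}\phi(q)\le0$ throughout.

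*First stage.* Differentiate $q=s\phi$ and use $\dot s=\beta+2\eta s$:

$$|\dot q|^2\le\dot s\,\phi\cdot\dot q=(\beta\phi+2\eta q)\cdot\dot q=\frac d{dt}\big[\beta f(q)+\eta|q|^2\big].$$

With $q_{\rm I}=q(t_1)$, it follows that

$$f(q_{\rm I})-\int_0^{t_1}|\dot q|^2dt\ge\eta\big[f(q_{\rm I})-|q_{\rm I}|^2\big].\tag{14}$$

Eq. (12) gives $e^{2\eta t_1}=1/(2\beta)$, and therefore

$$2\eta\,q_{\rm I}=(\eta-\tfrac12)\,\phi(q_{\rm I}).\tag{15}$$

*Second stage.* Let $q_{\rm II}=q(1)$. Here $\dot f=|\phi|^2/2=2|\dot q|^2$, so this stage adds $\frac12[f(q_{\rm II})-f(q_{\rm I})]$ to $E$. Also $|\phi|$ is non-increasing, since $\frac d{dt}|\phi|^2=4\dot q\cdot\dot\phi\le0$.

Fix any $y$, and put $\Delta=f(y)-f(q_{\rm II})$ and $b=1-t_1=1/(4\eta)$. By concavity,

$$-\frac d{dt}|y-q|^2=\phi\cdot(y-q)\ge f(y)-f(q)\ge\Delta+\tfrac12(1-t)\,|\phi(q_{\rm II})|^2 .$$

Integrate, and use $|\phi(q_{\rm II})|\,|y-q_{\rm II}|\ge\Delta$:

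$$|y-q_{\rm I}|^2\ge|y-q_{\rm II}|^2+\frac{b^2}4|\phi(q_{\rm II})|^2+b\Delta\ge2b\Delta .$$

Thus $f(q_{\rm II})\ge f(y)-2\eta|y-q_{\rm I}|^2$. This is the continuous-time form of the sharp proximal-point estimate of Ref. [15].

*Both stages.* Adding the two contributions and using Eq. (15),

$$\begin{aligned}
E&\ge\eta\big[f(q_{\rm I})-|q_{\rm I}|^2\big]+\tfrac12\big[f(y)-f(q_{\rm I})\big]-\eta|y-q_{\rm I}|^2\\
&=\eta\big[f(y)-|y|^2\big]+(\eta-\tfrac12)\big[f(q_{\rm I})+\phi(q_{\rm I})\cdot(y-q_{\rm I})-f(y)\big].
\end{aligned}$$

The last bracket is non-negative by concavity. Maximizing over $y$ gives $E\ge\eta E^*$. ∎

Appendix B shows that a wall at a random distance prevents any improvement.

## V. Examples and limits of application.

### A. Iteration with equal steps.

Take $N=1$. Let the stiffness be $m$ over a fraction $1/(\kappa+1)$ of the force range and $\kappa m$ over the rest. Along the ramp (4) the two speeds are proportional to $\kappa$ and $1$. In these units the mean speed is $2\kappa/(\kappa+1)$ and the mean squared speed is $\kappa$. The ramp therefore dissipates $(\kappa+1)^2/(4\kappa)$ times the minimum.

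| $\kappa$ | 10 | 100 | 1000 |
|---|---|---|---|
| Uniform ramp, on this example | 3.03 | 25.5 | 250.5 |
| Protocol (5), worst case | 1.41 | 2.35 | 3.46 |

For work extraction, apply Eq. (1) in $n$ equal steps, with $\varepsilon=\tau=1$. On a harmonic potential of vanishing stiffness, step $j$ holds $\lambda=(j-\frac12)/n$. Then

$$E\to\int_0^1\lambda(1-\lambda)\,dt=\frac16+\frac1{12n^2},\qquad E^*\to\frac14 .$$

For $n\ge2$ the fraction is at most $3/4$. For $n=1$, take the wall (B1) with $R\le\frac12$ and $\zeta\to0$. Half of the change in $\lambda$ occurs at $q=0$ and the rest at $q\le R+\zeta$, so in the limit $E\le R/2$ while $E^*\ge R-R^2$. For small $R$ this bound on the fraction approaches $1/2$.

Hence no fixed number of equal steps guarantees more than $75\%$, against the optimal $84.9\%$.

### B. The Lagrangian $\dot q\cdot\dot\lambda$.

The basic member of the universal class of Ref. [1] is $\dot q\cdot\dot\lambda$. By Eq. (2) it differs from $\dot q\cdot\frac d{dt}\nabla V(q)$ by the derivative of $|\dot q|^2/2$, which does not contribute between states of rest. We therefore consider

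$$\mathcal K=\int_0^\tau\dot q\cdot\frac d{dt}\nabla V(q)\,dt,\qquad q(\tau)=q_* .$$

**Theorem 3.** *On $\mathcal V(m,\kappa)$, the minimax ratio of deterministic local strategies for $\mathcal K$ is*

$$c_2(\sqrt\kappa)\quad\text{if }N=1,\qquad\qquad\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}\quad\text{if }N\ge2 .$$

*For $N\ge2$ the uniform ramp attains it. For $N\neq2$, allowing randomization does not change the value.*

The proof is in Appendix C. The dimension matters because this cost depends on the stiffness along the path, and for $N\ge2$ a cheaper channel can be hidden beside the route taken.

### C. Limits.

The lower bounds concern local information. They do not apply to a controller that knows $V$, or that knows an analytic family in which local data determine $V$. We have not treated noise, non-convex potentials, or bounds on the control.

Theorem 1 does extend to non-reciprocal forces whose stability matrix satisfies $\|M-\mu I\|\le\delta$ in operator norm. Part (a) used only this bound, and part (b) persists when the class is enlarged. The bound is stronger than the eigenvalue condition of Ref. [1], so general Lotka–Volterra systems are not covered.

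Some extra hypothesis on $\Phi$ is needed in part (a) when $N\ge2$. Since $c_p\to1$ as $p\to1$, validity for all $p>1$ would force the path (5) to be straight, and it is curved already for anisotropic harmonic potentials.

## VI. Conclusions.

For noiseless systems in strongly convex potentials, the price of local information can be computed exactly. With known stiffness bounds, it amounts to replacing a Lagrangian convex in the squared speed by its average (6). The protocol that achieves this does not depend on the Lagrangian, so a universality of the kind sought in Ref. [1] holds, in the minimax sense, for displacements of any size. Without stiffness bounds, the best guaranteed fraction of the extractable work is the number (12).

The exact ratios for $1<p<2$ in higher dimensions, and for the excess work at finite $\tau$, are not determined here.

## Appendix A: Lower bounds in Theorem 1 and its corollary.

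**Layered potentials.** Choose coordinates with $\varepsilon=|\varepsilon|e_1$. Given a right-continuous step function $\sigma:[0,\Theta]\to\{\pm1\}$, define

$$z(\theta)=\frac{|\varepsilon|}\delta\exp\int_0^\theta\sigma,\qquad Q(\theta)=z(\theta)\sinh\theta .$$

Then $Q'=ze^{\sigma\theta}>0$ and $(z\cosh\theta)'=\sigma Q'$. Define $g$ on $[0,Q(\Theta)]$ by $g(Q(\theta))=z(\theta)\cosh\theta$, and extend it by constants on both sides. This function is 1-Lipschitz, so

$$V(q)=\frac\mu2|q|^2+|\varepsilon|q_1-\delta\int_0^{q_1}g$$

belongs to $\mathcal V(m,\kappa)$. Its target is $q_*=Re_1$ with $R=Q(\Theta)$. Both $Q(\theta)$ and the restriction of $V$ to the half-space $\{q_1<Q(\theta)\}$ depend only on $\sigma|_{[0,\theta]}$.

The speed of protocol (5) on this potential is $v=\omega Q'=\omega ze^{\sigma\theta}$. Since $|\sigma|=1$, Eq. (7) is an equality, and

$$\frac1\omega\int_0^\Theta\Phi(v)\,d\theta=\tau\bar\Phi(R/\tau).\tag{A1}$$

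**The random layers.** Let $H(v)=v\Phi'(v)-\Phi(v)$, so that $H'=v\Phi''>0$. An informed optimal controller keeps $H$ constant. For $\Phi=v^2$ this is the constant-power rule [4]. We choose the layers so that $H$ is a martingale.

Between flips of $\sigma$ we have $v'=2\sigma v$. A flip away from the value $\sigma$ multiplies $v$ by $e^{-2\sigma\theta}$. Fix a small $\theta_0>0$, set $\sigma=1$ on $[0,\theta_0]$, and afterwards flip at the rate

$$r=\frac{2\sigma vH'(v)}{H(v)-H(ve^{-2\sigma\theta})}.\tag{A2}$$

The numerator and the denominator both have the sign of $\sigma$. All speeds lie in a fixed compact subset of $(0,\infty)$, and $\theta\ge\theta_0$, so $r$ is positive and bounded.

By Eq. (A2), the mean effect of the jumps of $H(v)$ cancels its drift. Put $\hat v(\theta)=v(\max(\theta,\theta_0))$. Then $H(\hat v(\theta))$ is a bounded right-continuous martingale on $[0,\Theta]$. Angular brackets will denote the average over $\sigma$.

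**Locality gives stopping times.** Run a deterministic local strategy on the random potential, and set

$$X_t=\min\Big(R,\ \max_{t'\le t}q_1(t')\Big),\qquad\vartheta_t=Q^{-1}(X_t).$$

The function $X$ is absolutely continuous, with $0\le\dot X\le|\dot q|$.

For $0<\theta\le\Theta$, the event $\{\vartheta_t<\theta\}$ says that the path has stayed in $\{q_1<Q(\theta)\}$ up to time $t$. By property (3), this event is determined by $\sigma|_{[0,\theta]}$. Thus $\vartheta_t$ is a stopping time for the right-continuous filtration of $\sigma$. Optional stopping gives $\langle H(\hat v(\vartheta_t))\rangle=H(\hat v(0))$ for every $t$, and so

$$\Big\langle\int_0^\tau H(\hat v(\vartheta_t))\,dt\Big\rangle=\tau H(\hat v(0))=\frac1\omega\Big\langle\int_0^\Theta H(\hat v)\,d\theta\Big\rangle .\tag{A3}$$

**The cost.** Monotonicity and convexity of $\Phi$ give

$$\Phi(|\dot q|)\ge\Phi(\dot X)\ge\Phi'(\hat v(\vartheta_t))\,\dot X-H(\hat v(\vartheta_t)).\tag{A4}$$

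Since $ze^\theta$ is non-decreasing,

$$\hat v\le\omega z(\Theta)e^\Theta=\omega R\,(1+\coth\Theta)\le2c_2R/\tau .$$

Change variables from $t$ to $X$ and then to $\theta$, using $dQ=v\,d\theta/\omega$. This yields

$$\int_0^\tau\Phi'(\hat v(\vartheta_t))\,\dot X\,dt\ge\frac1\omega\int_0^\Theta\Phi'(\hat v)\,v\,d\theta-\Phi'\Big(\frac{2c_2R}\tau\Big)(R-X_\tau).$$

The expression $\Phi'(\hat v)v-H(\hat v)$ is bounded uniformly in $\theta_0$, and it equals $\Phi(v)$ for $\theta\ge\theta_0$. Integrating Eq. (A4), averaging, and using Eqs. (A3) and (A1), we obtain

$$\Big\langle\mathcal C+\Phi'\Big(\frac{2c_2R}\tau\Big)(R-X_\tau)\Big\rangle\ge\tau\big\langle\bar\Phi(R/\tau)\big\rangle-O(\theta_0).\tag{A5}$$

Neither the law of $V$ nor the error term depends on the strategy, so Eq. (A5) also holds on average for randomized strategies. If the path ends at $q_*$, then $X_\tau=R$. Taking $\theta_0$ small proves Theorem 1(b). ∎

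**Free final state.** Take $\Phi=v^2$. By strong convexity and Young's inequality,

$$f(q_*)-f(q(\tau))\ge\frac m2(R-X_\tau)^2\ge\frac{4c_2R}\tau(R-X_\tau)-\frac{8c_2^2R^2}{m\tau^2}.$$

Eq. (A5) then gives

$$\langle W_{\rm ex}\rangle\ge\Big(c_2-\frac{8c_2^2}{m\tau}\Big)\frac{\langle R^2\rangle}\tau-O(\theta_0).$$

Uniform motion to $q_*$ shows that $W^*_{\rm ex}\le R^2/\tau$. Since $R$ is bounded away from zero, letting $\theta_0\to0$ completes the proof of the corollary. ∎

## Appendix B: Optimality of the constant in Eq. (12).

Rescale so that $\tau=1$ and $\varepsilon=e_1$. In this appendix $R\in(0,\infty]$ is the position of a wall. Let

$$f_R(q)=q_1-\frac\zeta2|q|^2-\frac1{2\zeta}(q_1-R)_+^2 .\tag{B1}$$

The corresponding potentials have stiffness in $[\zeta,\zeta+1/\zeta]$, and $f_R\le\min(q_1,R)+\zeta/2$. Choose $R$ at random, with

$$\Pr(R>x)=S(x)=\frac{\beta^2}{v(x)^2},\qquad v(x)=\min\big(\beta+2\eta x,\ \tfrac12\big).$$

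The function $v$ reaches $\frac12$ at $x_1=\frac12-\frac1{4\eta}$, and $R=\infty$ has probability $4\beta^2$.

Fix a deterministic local strategy, and let $X_t$ be the running maximum of $q_1$ on the instance $R=\infty$. By property (3), the path on any instance $R$ is the same as long as $X_t<R$. Therefore

$$E\le\min(X_1,R)+\frac\zeta2-\int_0^1\mathbf 1_{\{X_t<R\}}\,\dot X^2\,dt .$$

Average over $R$, and use $\dot X^2\ge2v(X)\dot X-v(X)^2$ together with $Sv^2=\beta^2$:

$$\langle E\rangle-\frac\zeta2\le\int_0^1S(X)\,(\dot X-\dot X^2)\,dt\le\beta^2+\int_0^{x_1}S\,(1-2v)\,dx .$$

The last step uses that $1-2v$ is non-negative and vanishes beyond $x_1$. Eq. (12) says that $\ln\frac1{2\beta}=2\eta-\frac12$, so the right side equals

$$\beta^2+\frac{\beta^2}{2\eta}\int_\beta^{1/2}\frac{1-2v}{v^2}\,dv=\beta^2+\frac{\beta^2}{2\eta}\Big(\frac1\beta-1-4\eta\Big)=\frac\beta2-\beta^2 .$$

An informed controller can move uniformly to $\min(R,\frac12)\,e_1$. Since $1-2x=(1-v)/\eta$ for $x\le x_1$, this gives

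$$\langle E^*\rangle+\frac\zeta8\ge\int_0^{1/2}S(x)(1-2x)\,dx=\frac{\beta^2}{2\eta^2}\int_\beta^{1/2}\frac{1-v}{v^2}\,dv+\frac{\beta^2}{4\eta^2}=\frac1\eta\Big(\frac\beta2-\beta^2\Big).$$

Hence $\langle E\rangle\le[\eta+O(\zeta)]\langle E^*\rangle$, uniformly over deterministic local strategies and therefore over randomized ones. Letting $\zeta\to0$ completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3.

Rescale so that $m=1$, and write $a=\sqrt\kappa$.

**One dimension.** Put $x=\int_0^q\sqrt{V''}$. Then $\mathcal K=\int\dot x^2dt$, and $V'$, as a function of $x$, has slope $\sqrt{V''}\in[1,a]$. This defines a bijection from $\mathcal V(1,\kappa)$ to $\mathcal V(1,a)$. Two potentials agree on an interval around $0$ exactly when their images agree on the corresponding interval, so local strategies correspond to local strategies. Theorem 1 gives the ratio $c_2(a)$.

**Guarantee of the ramp.** We use the Diaz–Metcalf argument for reversing the Cauchy–Schwarz inequality [16]. Along any path put $P=\nabla V(q)$. The bound $|\dot P-\mu\dot q|\le\delta|\dot q|$ is equivalent to

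$$|\dot P+a\dot q|^2\le(1+a)^2\,\dot q\cdot\dot P .$$

Every path from $0$ to $q_*$ therefore has

$$\mathcal K\ge\frac{|\varepsilon+aq_*|^2}{(1+a)^2\tau}\ge\frac{4a}{(1+a)^2}\,\frac{\varepsilon\cdot q_*}\tau .$$

The ramp has $\dot P=\varepsilon/\tau$ and costs exactly $\varepsilon\cdot q_*/\tau$. Its ratio is thus at most $(1+a)^2/(4a)$.

**A hidden channel.** Let $N\ge2$. Run a deterministic local strategy on $V_0=a|q|^2/2$, with target $q_*=Re_1$. It pays at least $aR^2/\tau$. The image $\Gamma$ of its path is compact and has zero volume.

Fix a small $\zeta>0$. By Fubini's theorem there is a vector $w\perp e_1$ with $|w|<\zeta$ such that the segment $J=w+[0,R]e_1$ meets $\Gamma$ in a set of zero length. Choose a smooth function $0\le\chi\le1-\zeta$, with compact support disjoint from $\Gamma$, that equals $1-\zeta$ on $J$ outside a set of length at most $\zeta$.

Let $\psi$ be a periodic function with Lipschitz derivative such that $a+\psi''$ equals $a^2$ on a fraction $1/(1+a)$ of each period and $1$ on the rest. It exists because these values have mean $a$. Define

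$$V_h(q)=V_0(q)+h^2\chi(q)\,\psi(q_1/h).$$

Its Hessian is $aI+\chi\,\psi''(q_1/h)\,e_1e_1^{\mathsf T}+O(h)$, so $V_h\in\mathcal V(1,\kappa)$ for small $h$. It agrees with $V_0$ near $\Gamma$. The target, the path of the strategy and its cost are therefore unchanged.

An informed controller can take the route $0\to w\to w+Re_1\to q_*$. As $h\to0$ and then $\zeta\to0$, the length of this route in the metric $\nabla^2V_h$ tends to

$$R\Big(\frac1{1+a}\cdot a+\frac a{1+a}\cdot1\Big)=\frac{2aR}{1+a}.$$

At constant metric speed, its cost is the squared length divided by $\tau$. The worst-case ratio of the strategy is therefore at least $(1+a)^2/(4a)$.

Finally, let $N\ge3$ and let the strategy be randomized. The projection of $\Gamma$ along $e_1$ has zero measure in $\mathbb R^{N-1}$. By Fubini's theorem, $J$ can be chosen to miss $\Gamma$ almost surely. If $\chi$ is supported close enough to $J$, its support misses $\Gamma$ with probability at least $1-\zeta$. The expected cost on $V_h$ is then at least $(1-\zeta)aR^2/\tau$, and the same bound follows. ∎
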